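# On Strong and Weak Controls of Scalar Diffusions under Intermediate Expectation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the strong and weak formulations of stochastic control when an expectation constraint on the current state is imposed at every date of a compact set $S$. The state is a one-dimensional uniformly elliptic diffusion with bounded Lipschitz coefficients, and the constraint is bounded and Borel. The answer changes at Hausdorff dimension $1/2$. If $\dim_H S<1/2$, the two formulations have the same value under a uniform Slater condition. If $\dim_H S>1/2$ and the volatility is controlled, there is a compact target that a weak control meets at every date with probability as close to one as desired, while every continuous semimartingale of a Brownian filtration misses it almost surely at some date of $S$. We apply these results to quantile hedging and to the calibration of option prices.

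## 1 Introduction

A stochastic control problem can be posed in two ways. In the strong formulation, the control is a function of the driving Brownian motion. In the weak formulation, the filtered probability space is chosen together with the control. The first describes an agent who observes the noise and reacts to it. The second gives a convex set of laws, which suits duality and measurable selection. Without constraints, the two have the same value under mild continuity assumptions, because strong controls are dense for weak convergence; see [10, 18].

Expectation constraints have been studied by dynamic programming [2, 3, 4] and by duality [21]. The two formulations are compared under finitely many constraints in [21, Sect. 3.3]. Chow, Yu and Zhou [6] impose a constraint at *every* date, and one of their main examples is
$$P(X_t\in G(t))\ge\gamma,\qquad t\in[0,T],\tag{1.1}$$
for general target sets $G(t)$. They state a dynamic programming principle for abstract families of laws and then apply it to strong controls. Smooth constraints at every date, with only the drift controlled, are treated in [5, 8].

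It is therefore natural to ask whether the choice of formulation matters for (1.1). Density does not answer this, since the constraint is discontinuous and must hold at a continuum of dates. We show that it does matter when the volatility is controlled, as in portfolio choice, and we find how large the set $S$ of dates must be. For scalar uniformly elliptic models with bounded Lipschitz coefficients, we prove the following.

(i) If $S$ has zero $\tfrac12$-capacity, in particular if $\dim_H S<1/2$, then strong controls approximate the marginals of any weak control in total variation, uniformly over $S$. The values then agree for bounded Borel constraints satisfying a uniform Slater condition.

(ii) If $\dim_H S>1/2$ and two actions have uniformly separated volatilities, there is a Borel target for which a weak control satisfies (1.1) with $\gamma=1$. No strong control satisfies it on $S$ for any $\gamma>0$. Enlarging the action set, adding Brownian motions, or randomizing at time zero does not help.

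Several earlier results are close to (ii). Barlow [1] constructed elliptic scalar equations without strong solutions, and Cox and Robinson [7] found equations without strong solutions arising from a planar control problem. Non-Brownian filtrations were constructed in [9, 11, 24, 25]. These results concern a prescribed equation or filtration. They leave open whether some other, strongly generated process has the same one-dimensional marginals, and only those marginals enter (1.1). To our knowledge, (ii) is the first result that excludes this for a uniformly elliptic diffusion.

We borrow three ideas. The proof of (i) uses Le Gall's local time method [19]. Our weak control has singular marginals built from oscillations at many scales, as in Fabes and Kenig [12]. Strong controls are excluded by comparing two copies driven by highly correlated noises, a method due to Tsirelson [24] and used for sticky Brownian motion by Warren [25].

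The new step is to force these copies apart using only their marginals. Roughly, at spatial scale $r$ there are $r^{-2\dim_H S}$ groups of dates at which different targets can be prescribed. Copies at distance about $r$ must then spend quadratic variation $r^{2-2\dim_H S}$ adjusting their difference. A semimartingale spends only $O(r)$ in $[-r,r]$, and this gives the threshold $1/2$.

Sect. 2 contains the setting and the main statements. Sects. 3 and 4 prove (i) and (ii). Financial applications are in Sect. 5, and Sect. 6 lists what remains open.

## 2 General Framework

### 2.1 Notations and Preliminaries

Fix $T>0$, $x_0\in\mathbb R$ and a nonempty compact set $S\subseteq[0,T]$. For $G\subseteq[0,T]\times\mathbb R$, write $G(t)=\{x:(t,x)\in G\}$. The total variation norm is $\|\mu\|=\sup_{|g|\le1}|\int g\,d\mu|$.

We say that $S$ has *zero capacity* if it carries no probability $\nu$ with $\iint|t-u|^{-1/2}\nu(dt)\nu(du)<\infty$. This holds if $\dim_H S<1/2$ or $\mathcal H^{1/2}(S)<\infty$. It implies that $S$ is Lebesgue-null, and it is unaffected by adding finitely many points. If $0<s<\dim_H S$, Frostman's lemma gives a probability $\nu_0$ on $S$ with $\nu_0(I)\le C|I|^s$ for all intervals $I$; see [20, Ch. 8].

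A *Brownian semimartingale* is a continuous real semimartingale of the augmented filtration generated by an initial random variable $\zeta$ and finitely or countably many Brownian motions, all independent.

A pair $(\beta,v)$ of bounded Borel functions with $\inf v>0$ is called *elliptic*. We use the following classical facts about
$$dX_t=\beta(t,X_t)\,dt+\sqrt{v(t,X_t)}\,dW_t,\qquad X_0=x_0.\tag{2.1}$$

**(F1)** From each initial time and point there is a weak solution. It is unique in law and Markov [16, Ch. 2], [23, Chs. 6–7].

**(F2)** $E\int_0^T|\psi(t,X_t)|dt\le C\|\psi\|_{L^2([0,T]\times\mathbb R)}$, where $C$ depends only on $T$ and the bounds on $\beta,v,1/v$ [16, Ch. 2].

**(F3)** For fixed $u$ and $h>0$, the functions $x\mapsto E[g(X_t)\mid X_u=x]$, with $g$ Borel, $|g|\le1$ and $t\ge u+h$, are equicontinuous [17].

**(F4)** An Itô process started at $x_0$, with bounded drift $\beta_t$ and variance rate $v_t$ bounded above and away from zero, has the same marginals as (2.1) with $\beta(t,x)=E[\beta_t|X_t=x]$ and $v(t,x)=E[v_t|X_t=x]$ [14].

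**(F5)** Let $X,X'$ solve (2.1) with the same $W$, and let $L$ be the local time of $X-X'$ at zero. Then $L$ is constant on an interval $J$ if, for each $M$, there is an increasing $F$ with
$$|\sqrt{v(t,x)}-\sqrt{v(t,y)}|^2\le|F(x)-F(y)|,\qquad t\in J,\ |x|,|y|\le M.\tag{2.2}$$
If $L\equiv0$ for all such pairs, then (F1) implies pathwise uniqueness, and the solution is strong [19], [22, Ch. IX, Sects. 1 and 3].

**(F6)** A weakly continuous flow of probabilities that starts at $\delta_{x_0}$ and solves the Fokker–Planck equation of (2.1) is the flow of marginals of a weak solution [13, Theorem 2.6].

### 2.2 Problem Formulation and Main Results

The controlled state is
$$dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW_t,\qquad X_0=x_0.\tag{2.3}$$

**Assumption 2.1.** The action set $A$ is a compact metric space. The real functions $b,\sigma$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $(t,a)$. Moreover, $0<\underline\sigma\le\sigma\le\bar\sigma$.

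A *weak control* consists of a filtered probability space, a Brownian motion $W$ of its filtration, and a progressive $A$-valued process $\alpha$. It is *strong* if $\alpha$ is progressive for the augmented filtration of $W$. The state of a strong control is a Brownian semimartingale.

Let $f$ be bounded and continuous, let $g,\eta$ be bounded and Borel, and let $m\in\mathbb R$. We maximize
$$E\Big[\int_0^Tf(t,X_t,\alpha_t)\,dt+g(X_T)\Big]\quad\text{subject to}\quad E[\eta(t,X_t)]\le m\ \text{ for all }t\in S.$$
The values over weak and strong controls are $V^w$ and $V^s$, with $\sup\emptyset=-\infty$. The *uniform Slater condition* requires that
$$\sup_{t\in S}E[\eta(t,X_t)]<m\quad\text{for some weak control.}\tag{2.4}$$

**Theorem 2.1.** *Let Assumption 2.1 hold and let $S$ have zero capacity. For every weak control $(\alpha,X)$ and every $\varepsilon>0$, there is a strong control $(\alpha',X')$ in Markov feedback form such that*
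$$\sup_{t\in S\cup\{T\}}\|\mathcal L(X'_t)-\mathcal L(X_t)\|\le\varepsilon,$$
*and the expected running rewards of the two controls differ by at most $\varepsilon$.*

The opposite result requires that the volatility be controlled.

**Assumption 2.2.** There are $a_-,a_+\in A$ and $\delta>0$ with $\sigma^2(t,x,a_+)-\sigma^2(t,x,a_-)\ge2\delta$ for all $(t,x)$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold and let $\dim_H S>1/2$. There exist a probability $\nu$ on $S$, a Borel set $G^*\subseteq[0,T]\times\mathbb R$, and a weak control with state $X^*$ such that:*

(i) *$P(X^*_t\in G^*(t))=1$ for every $t\in[0,T]$;*

(ii) *every Brownian semimartingale $Y$ satisfies $P(Y_t\in G^*(t))=0$ for $\nu$-a.e. $t$;*

(iii) *for each $\varepsilon>0$, some compact set $G\subseteq G^*$ satisfies $P(X^*_t\in G(t))\ge1-\varepsilon$ for every $t\in[0,T]$.*

*The control is a Markov feedback with values in $\{a_-,a_+\}$. It can be chosen equal to $a_+$ outside a time interval of arbitrarily small length.*

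**Remark 2.1.** By uniqueness in law, $X^*$ satisfies the Blumenthal zero-one law and has the martingale representation property. These are the conditions of [6, Assumption 2.1]. They therefore do not ensure that a strong control can reproduce even the marginals of a law. Parts (i) and (ii) also show that the filtration of $X^*$ is not Brownian.

**Remark 2.2.** The targets are irregular. Taking $Y=W$ in (ii) shows that $G^*(t)$ is Lebesgue-null for $\nu$-a.e. $t$.

**Corollary 2.1.** *Let Assumption 2.1 hold.*

(i) *If $S$ has zero capacity and (2.4) holds, then $V^s=V^w$.*

(ii) *If Assumption 2.2 holds and $\dim_H S>1/2$, then for each $\gamma\in(0,1)$ there is a compact $G$ with the following property. The constraint $P(X_t\in G(t))\ge\gamma$, $t\in S$, satisfies (2.4), but no strong control is admissible.*

*Proof.* (i) Toss an initial coin that selects the control in (2.4) with a small probability, and a nearly optimal admissible weak control otherwise. The mixture is nearly optimal and satisfies the constraints with a uniform positive margin. Theorem 2.1 replaces it by an admissible, nearly optimal strong control.

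(ii) Apply Theorem 2.2 with $\varepsilon<1-\gamma$, and set $\eta=1-\mathbf 1_G$ and $m=1-\gamma$. ∎

The values can also differ when a strong control satisfies (2.4).

**Example 2.1.** Let $dX=\alpha\,dW$, $x_0=0$, $A=[1,2]$, $T=2$, $S=[1,2]$, $f=-(2-a)^2$ and $g=0$. Apply Theorem 2.2 with $a_-=1$, $a_+=2$, $\varepsilon=1/4$, and a time interval of length at most $10^{-4}$. Impose
$$P(X_t\in G(t)\cup[-1,1])\ge1/2,\qquad t\in S.$$
The constant control $1$ achieves at least $0.52$ at each date. The control of $X^*$ gives $V^w\ge-10^{-4}$.

Consider an admissible strong control with reward $-\ell$. At some $t\in[1,2]$ it misses $G(t)$ almost surely, and $E|X_t-2W_t|^2\le\ell$. Hence
$$\tfrac12\le P(|X_t|\le1)\le P(|2W_t|\le1.2)+25\ell\le0.46+25\ell.$$
Thus $-\infty<V^s\le-10^{-3}<V^w$.

## 3 Equivalence on Small Sets of Dates

We need two lemmas for Theorem 2.1. The first shows that irregularity confined to a set of times of zero capacity cannot destroy pathwise uniqueness.

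**Lemma 3.1.** *Let $(\beta,v)$ be elliptic and let $S$ have zero capacity. Suppose that $[0,T]\setminus S$ is a countable union of intervals satisfying (2.2). Then (2.1) has a strong solution.*

*Proof.* Let $D$ be the difference of two solutions driven by the same $W$, and let $L$ be its local time at zero. The measure $\ell(du)=E[dL_u]$ is finite and atomless. By (F5), it is carried by $S$.

Put $\Sigma=\sup v$, so that $d\langle D\rangle_u\le\Sigma\,du$. Fix $t>0$ and define
$$w(u,y)=\operatorname{erf}\big(y/\sqrt{2\Sigma(t-u)}\big),\qquad u<t,\ y\ge0.$$
Then $w_u+\frac\Sigma2w_{yy}=0$, $w_{yy}\le0$, and
$$0\le w_y(u,y)\le w_y(u,0)=\sqrt{2/(\pi\Sigma(t-u))}.$$
In particular, $w_u\,du+\frac12w_{yy}\,d\langle D\rangle_u\ge0$. For $t'<t$, the formulas of Tanaka and Itô give
$$1\ge E\,w(t',|D_{t'}|)\ge\int_0^{t'}w_y(u,0)\,\ell(du)-2\|\beta\|_\infty\int_0^{t'}w_y(u,0)\,du.$$
Letting $t'\uparrow t$, we obtain $\sup_t\int_0^t(t-u)^{-1/2}\ell(du)<\infty$. Thus $\ell$ has finite $\tfrac12$-energy. Since $S$ has zero capacity, $\ell=0$, and (F5) applies. ∎

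A *relaxed feedback* is a Borel probability kernel $q(t,x,da)$ on $A$. Write $\psi^q(t,x)=\int\psi(t,x,a)q(t,x,da)$. Let $P^q$ be the law of (2.1) with coefficients $(b^q,(\sigma^2)^q)$, and put
$$\mathcal J(q)=E^{P^q}\int_0^Tf^q(t,X_t)\,dt.$$
We call $q$ *simple* on an interval $J$ if it is a constant Dirac mass on each cell of a finite rectangular grid in $J\times\mathbb R$. The spatial cells are half-open, and the two outer ones are unbounded.

**Lemma 3.2.** *Let Assumption 2.1 hold.*

(i) *If $q_n(t,x)\to q(t,x)$ weakly for a.e. $(t,x)$, then $P^{q_n}\to P^q$ weakly and $\mathcal J(q_n)\to\mathcal J(q)$.*

(ii) *Given $q$ and $J$, both convergences hold for some sequence $q_n$ that is simple on $J$ and equal to $q$ outside $J$.*

*Proof.* It suffices to check that, for each $t$ and each bounded continuous $\psi$,
$$E^{P^{q_n}}\Big|\int_0^t(\psi^{q_n}-\psi^q)(u,X_u)\,du\Big|\longrightarrow0.\tag{3.1}$$
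Indeed, the laws are tight, and (F2) holds uniformly for them and for their limit points. We can therefore pass to the limit in integrals of the fixed function $\psi^q$, by approximating it in $L^2_{\rm loc}$ with uniformly bounded continuous functions. Taking $\psi=b\varphi'+\frac12\sigma^2\varphi''$ with $\varphi\in C_c^\infty$ shows that each limit point solves the martingale problem for $q$. It equals $P^q$ by (F1). Taking $\psi=f$ gives convergence of the rewards.

In case (i), (3.1) follows from (F2), tightness and dominated convergence.

For (ii), part (i) and a diagonal argument allow us to assume that $q$ is constant and finitely supported on each cell $J'\times Q$ of a finite grid in $J\times\mathbb R$. On that cell, let $q_n$ cycle through the atoms of $q$ with time period $1/n$, spending time in proportion to their weights. If $\mathbf 1_Q$ is replaced by a bounded continuous function, the cell's contribution to the integral in (3.1) tends to zero uniformly on compact sets of paths. By (F2), the error of this replacement can be made small uniformly in $n$. This proves (3.1). ∎

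*Proof of Theorem 2.1.*

*Step 1: Markov projection.* Add $T$ to $S$. Let $q_0(t,x)$ be the conditional law of $\alpha_t$ given $X_t=x$. By (F4), $P^{q_0}$ has the same marginals and running reward as the given control. Partition $[0,T]\setminus S$ into intervals $J_1,J_2,\dots$, each at positive distance from $S$.

*Step 2: Successive modifications.* Write $\mu^n_t$ for the marginal of $P^{q_n}$ at $t$. We construct $q_n$, simple on $J_n$ and equal to $q_{n-1}$ elsewhere, such that
$$\sup_{t\in S}\|\mu^n_t-\mu^{n-1}_t\|+|\mathcal J(q_n)-\mathcal J(q_{n-1})|\le2^{-n}\varepsilon.\tag{3.2}$$
Let $u=\sup J_n$. Marginals at dates before $J_n$ do not change. The other dates of $S$ lie in $[u+h,T]$ for some $h>0$, and both feedbacks have the same transition kernels after $u$.

By (F3), the distances $\|\mu_t^n-\mu_t^{n-1}\|$ at these dates are bounded by the supremum of $|\int w\,d(\mu_u^n-\mu_u^{n-1})|$ over a fixed bounded equicontinuous family of functions $w$. Weak convergence is uniform over such a family. Lemma 3.2(ii) therefore gives (3.2).

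*Step 3: Passage to the limit.* Let $\alpha'(t,x)$ be given by $q_n$ on $J_n$, and let it be constant on $S$. Since $S$ is null, $q_n\to\delta_{\alpha'}$ a.e. Both required estimates follow from (3.2), Lemma 3.2(i), and the weak lower semicontinuity of total variation.

On $J_n$, the coefficient $\sigma(t,x,\alpha'(t,x))$ is bounded, and it is Lipschitz in $x$ between finitely many fixed points. It satisfies (2.2) with $F$ the sum of a linear function and an increasing step function. By Lemma 3.1, the feedback defines a strong control. ∎

## 4 Separation on Large Sets of Dates

In this section the hypotheses of Theorem 2.2 are in force.

### 4.1 Creating a Bias at One Frequency

Slowing the process where $\sin(\xi x)\ge0$ makes it more likely to be found there.

**Lemma 4.1.** *There are $c,\theta\in(0,1)$, an integer $K\ge3$ and $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$, $\xi\in[1/\lambda,2/\lambda]$ and $h=\theta\lambda^2$. Suppose that on $[u,u+(K-2)h)$ a weak control uses*
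$$\alpha_t=a_-\ \text{ if }\sin(\xi X_t)\ge0,\qquad\alpha_t=a_+\ \text{ otherwise.}\tag{4.1}$$
*Then, whatever it does afterwards,*
$$E[\sin(\xi X_t)\mid\mathcal F_u]\ge3c\qquad\text{for }u+(K-2)h\le t\le(u+Kh)\wedge T.$$

*Proof.* Use the time variable $r=\xi^2(t-u)$. Let $y_1(r)$ and $y_2(r)$ be the conditional expectations of $\sin(\xi X_t)$ and $\sin^2(\xi X_t)$ given $\mathcal F_u$. Write $\sigma^2(u,X_u,a_\pm)=\bar v\pm e$, so that $e\ge\delta$ and $\underline\sigma^2\le\bar v\le\bar\sigma^2$.

With the coefficients frozen at $(u,X_u)$, rule (4.1) gives $\sigma^2\sin=\bar v\sin-e|\sin|$. Since $|\sin|\ge\sin^2$, Itô's formula yields, while (4.1) is used,
$$y_2'\ge\underline\sigma^2-2\bar\sigma^2y_2-o(1),\qquad y_1'\ge-\tfrac12\bar v\,y_1+\tfrac12\delta\,y_2-o(1).$$
The errors come from the drift and from freezing the coefficients. They tend to zero with $\lambda$, uniformly in $u$, $X_u$ and bounded $r$.

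Put $y_*=\underline\sigma^2/(4\bar\sigma^2)$ and $c=\delta y_*/(16\bar\sigma^2)$. Suppose the errors are at most $\min(\underline\sigma^2,\delta y_*)/4$. The first inequality gives $y_2\ge y_*$ after a fixed time. From then on, $y_1'\ge-\frac12\bar vy_1+\frac14\delta y_*$. The equilibrium of the corresponding equation is at least $8c$. Hence $y_1\ge4c$ for $r\ge r_0$, where $r_0$ depends only on $\underline\sigma,\bar\sigma,\delta$.

Under any control, $|y_1'|\le\bar\sigma^2$ for small $\lambda$. The final period of length $2h$ has $r$-length at most $8\theta$. Choose $\theta$ with $8\theta\bar\sigma^2\le c$, then $K$ with $(K-2)\theta\ge r_0$. Finally, choose $\lambda_0$ so that the error bounds hold for $r\le4K\theta$. ∎

### 4.2 Dates, Targets and the Weak Control

**Scales.** Choose $s\in(1/2,\dim_H S)$. Let $\nu_0$ be a Frostman probability of exponent $s$ on $S$, restricted and renormalized so that its support avoids $0$. Choose $\kappa>1$ and $p$ with
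$$2\kappa^2-1<p<2s.\tag{4.2}$$
This is the only use of $s>1/2$. For $k\ge k_0$ and $1\le j\le k^2$, put
$$R_k=2^{-\lfloor\kappa^k\rfloor},\qquad\lambda_{k,j}=2^{-kj}R_{k+1},\qquad h_{k,j}=\theta\lambda_{k,j}^2.$$
We use repeatedly that every positive power of $R_k$, or of $R_{k+1}/R_k$, is $o(e^{-Ck^3})$ for every $C$.

The pairs $(k,j)$, in lexicographic order, are called *levels*. Take $k_0$ so large that:

- all $\lambda_{k,j}$ are at most $\lambda_0$;
- from level $(k,j)$ to the next, $\lambda$ is multiplied by at most $2^{-k}$;
- $K\le4^{k_0}$ and $Kh_{k_0,1}<\min\operatorname{supp}\nu_0$.

**Dates.** A *slot* of level $(k,j)$ is an interval $[lh_{k,j},(l+1)h_{k,j}]$ with $l\in\mathbb Z$. These grids are nested. Select one slot of the first level with positive $\nu_0$-mass, and give it mass one.

Inside each selected slot, divide the slots of the next level into $K$ classes according to $l$ modulo $K$. Choose a class of largest $\nu_0$-mass and select its members of positive $\nu_0$-mass. Share the parent's mass among them in proportion to $\nu_0$.

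This defines a probability $\nu$ on the compact set $S'$ of points that lie in a selected slot of every level. Each selected slot meets $S$, so $S'\subseteq S$. The ratio of the $\nu$-mass of a selected slot to its $\nu_0$-mass grows by a factor of at most $K$ per level.

Call the selected slots of level $(k,1)$ the *$k$-blocks*. For large $k$, each $k$-block $Q$ satisfies
$$\nu(Q)\le CK^{k^3}R_{k+1}^{2s}\le R_k^{2s}.\tag{4.3}$$
In particular, $\nu$ is atomless.

The *cell* of a selected slot consists of that slot and the $K-1$ slots preceding it. Its *window* is the half-open interval formed by its first $K-2$ slots. A child's cell is no longer than its parent's slot, so it lies in the last two slots of the parent's cell. Cells with a common parent do not overlap. By induction, all windows of all levels are pairwise disjoint, and distinct selected slots of one level are separated.

**Targets.** To each $k$-block we attach frequencies $\xi_{k,j}\in[1/\lambda_{k,j},2/\lambda_{k,j}]$, $1\le j\le k^2$. For $t\in S'$, let $\xi_{k,j}(t)$ be the frequencies of the block containing $t$. Define
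$$z_k(t,x)=\frac1{k^2}\sum_{j=1}^{k^2}e^{\mathrm i\xi_{k,j}(t)x},$$
$$G_k(t)=\{x:\operatorname{Im}z_k(t,x)\ge c\},$$
$$H_k(t)=\{x:|x|\ge R_{k+1}/2,\ \operatorname{Re}z_k(t,x)\ge c^2/2\}.$$
The sets $G_k$ will contain the state. The sets $H_k$ will be used for the difference of two copies.

Let $N_k=\lceil R_k^{-p}\rceil$. Divide $[0,T]$ into a family $\mathcal I_k$ of $N_k$ consecutive closed intervals of equal $\nu$-mass. Put $c_1=c^4/128$. The next lemma says that a process which stays still during one of these intervals misses both sets at nearly all of its dates.

**Lemma 4.2.** *The frequencies can be chosen so that, for some $k_1$, all $k\ge k_1$, all $I\in\mathcal I_k$ and all $|x|\le k$,*
$$\nu\big\{t\in I:\ (G_k(t)\cup H_k(t))\cap[x-R_{k+2},x+R_{k+2}]\ne\emptyset\big\}\le4e^{-c_1k^2}\nu(I).\tag{4.4}$$

*Proof.* Fix a large $k$. Draw all its frequencies independently and uniformly from their ranges. For $\xi$ uniform on $[1/\lambda,2/\lambda]$ and $y\ne0$,
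$$|Ee^{\mathrm i\xi y}|\le2\lambda/|y|,\qquad|E\sin(\xi y)|\le2|y|/\lambda.$$
Summing geometric series gives $|E\operatorname{Im}z_k(t,y)|\le8/k^2$ for every $y$. It also gives $|E\operatorname{Re}z_k(t,y)|\le8/k^2$ when $|y|\ge R_{k+1}/4$.

Call a block *bad for $y$* if its set $G_k\cup H_k$ meets $[y-2R_{k+2},y+2R_{k+2}]$. The Lipschitz constant of $z_k(t,\cdot)$ is at most $2^{k^3+1}/R_{k+1}=o(1/R_{k+2})$. A bad block therefore satisfies
$$\operatorname{Im}z_k(t,y)\ge c/2,\qquad\text{or}\qquad|y|\ge R_{k+1}/4\ \text{ and }\ \operatorname{Re}z_k(t,y)\ge c^2/4.$$
Either case requires a deviation of at least $c^2/8$ from the mean. By Hoeffding's inequality, a block is bad with probability at most $2e^{-c_1k^2}$.

For $I\in\mathcal I_k$, consider
$$U=N_k\sum_Q\nu(Q\cap I)\mathbf 1_{\{Q\text{ is bad for }y\}}.$$
The indicators are independent. Their weights sum to one and are at most $2R_k^{2s-p}$, by (4.3). A second application of Hoeffding's inequality gives
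$$P(U>4e^{-c_1k^2})\le\exp\big(-4e^{-2c_1k^2}R_k^{p-2s}\big)\le\exp\big(-R_k^{(p-2s)/2}\big).$$
The number of pairs $(I,y)$ with $y\in R_{k+2}\mathbb Z\cap[-k,k]$ is bounded by a fixed power of $1/R_k$. Since $p<2s$, some choice of frequencies works for all these pairs. Every $x\in[-k,k]$ is within $R_{k+2}$ of such a point $y$, which proves (4.4). ∎

Fix these frequencies. On each window, use (4.1) with the frequency attached to its level and block. Outside the windows, use $a_+$. By (F1), this Borel feedback has a weak solution $X^*$. All windows lie in the first cell, whose length tends to zero as $k_0\to\infty$.

**Lemma 4.3.** *There is $C$ such that $P(X^*_t\notin G_k(t))\le C/k^2$ for all $t\in S'$ and $k\ge k_0$.*

*Proof.* Write $\xi_j=\xi_{k,j}(t)$. Let $u_j$ be the left endpoint of the cell whose selected slot of level $(k,j)$ contains $t$. Define $u_{k^2+1}$ in the same way from level $(k+1,1)$.

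Then $u_{j+1}$ lies in the last two slots of the $j$-th cell. Lemma 4.1 gives
$$E[\sin(\xi_jX^*_{u_{j+1}})\mid\mathcal F_{u_j}]\ge3c.$$
Subtracting these conditional means leaves martingale differences of variance at most one. Hence
$$P\Big(k^{-2}\sum_j\sin(\xi_jX^*_{u_{j+1}})<2c\Big)\le\frac1{c^2k^2}.$$
Moreover, $0\le t-u_{j+1}\le K4^{-k}\lambda_{k,j}^2$, so $E[\xi_j|X^*_t-X^*_{u_{j+1}}|]\le C2^{-k}$. Markov's inequality completes the proof. ∎

### 4.3 Brownian Semimartingales Miss the Targets

The following estimate holds in any filtration. It expresses that there is too little quadratic variation near zero to follow the moving targets.

**Lemma 4.4.** *Let $M,\Gamma\ge1$. Let $D,Z$ be continuous semimartingales of one filtration, bounded by $M$, whose finite variation parts have total variation at most $M$. Suppose that $d\langle Z\rangle\le\Gamma\,d\langle D\rangle$. Then, for $k\ge\max(k_1,M)$,*
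$$\int P\big(|D_t|\le R_k,\ Z_t\in G_k(t)\cup H_k(t)\big)\,\nu(dt)\le C\,\Gamma M\,e^{-c_1k^2},$$
*where $C$ does not depend on $D,Z,M,\Gamma$ or $k$.*

*Proof.* The local martingale parts are bounded. By Tanaka's formula, the expected local time of $D$ at any point is at most $3M$. The occupation formula gives
$$E\int_0^T\mathbf 1_{\{|D_t|\le2R_k\}}\,d\langle D\rangle_t\le12MR_k.\tag{4.5}$$
For $I=[u,u']\in\mathcal I_k$, define
$$\tau=\inf\{t\ge u:|D_t|\le R_k\}\wedge u',$$
$$\tau'=\inf\{t\ge\tau:|D_t-D_\tau|\vee|Z_t-Z_\tau|\ge R_{k+2}\}\wedge u',$$
and let $E_I=\{\tau'<u'\}$.

Outside $E_I$, every $t\in I$ with $|D_t|\le R_k$ satisfies $|Z_t-Z_\tau|\le R_{k+2}$. By (4.4), applied pathwise with $x=Z_\tau$, the dates of $I$ counted in the lemma have mass at most $4e^{-c_1k^2}\nu(I)$.

On $E_I$, one of the two martingale parts or one of the two finite variation parts changes by at least $R_{k+2}/2$ between $\tau$ and $\tau'$. Also, $|D|\le2R_k$ on $[\tau,\tau')$. The inequalities of Chebyshev and Markov, together with (4.5), give
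$$\sum_{I\in\mathcal I_k}P(E_I)\le\frac{48(1+\Gamma)MR_k}{R_{k+2}^2}+\frac{4M}{R_{k+2}}\le\frac{100\,\Gamma MR_k}{R_{k+2}^2}.$$
Each $I$ has mass at most $R_k^p$. The events $E_I$ therefore contribute at most $C\Gamma MR_k^{1+p-2\kappa^2}$. The exponent is positive by (4.2), which proves the lemma. ∎

*Proof of Theorem 2.2.*

*Step 1: The targets.* For $t\in S'$ and $n\ge k_1$, put $G^n(t)=\bigcap_{k\ge n}G_k(t)$. Set $G^*(t)=\bigcup_nG^n(t)$ on $S'$, and $G^*(t)=\mathbb R$ elsewhere. Lemma 4.3 gives $P(X^*_t\notin G^n(t))\le C/n$, which proves (i).

The frequencies are locally constant on $S'$. Hence
$$F=\{(t,x):t\in S',\ x\in G^n(t),\ |x|\le n\}$$
is compact. For large $n$, we have $P(X^*_t\notin F(t))\le\varepsilon/2$ for all $t\in S'$. Let $G$ consist of the points $(t,x)\in[0,T]\times\mathbb R$ for which some $(u,y)\in F$ satisfies
$$|t-u|=\operatorname{dist}(t,S'),\qquad|x-y|\le C_\varepsilon|t-u|^{1/2}.$$
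This set is compact. It has the same sections as $F$ on $S'$, so $G\subseteq G^*$. Since $E|X^*_t-X^*_u|^2\le C|t-u|$, a large $C_\varepsilon$ gives (iii).

*Step 2: Two correlated copies.* Fix $n$ and a Brownian semimartingale $Y$. To prove (ii), it suffices to show that
$$\int P(Y_t\in G^n(t))^2\,\nu(dt)=0.\tag{4.6}$$
By martingale representation, $Y=Y_0+B+\int\phi\cdot dW$, where $B$ is continuous with finite variation and $W$ now denotes the whole generating family of Brownian motions. Truncating $Y_0$ and stopping change $Y$ only on an event of arbitrarily small probability. We may thus assume that $|Y|$ and the total variation of $B$ are bounded by a constant $M\ge1$.

Take independent copies $W^0,W^1,W^2$ of $W$, independent of $\zeta$. For $\rho\in(0,1)$ and $l=1,2$, obtain $(Y^l,\phi^l)$ by evaluating the functionals $(Y,\phi)$ at
$$\big(\zeta,\ \sqrt\rho\,W^0+\sqrt{1-\rho}\,W^l\big).$$
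Put $D=Y^1-Y^2$. These processes have three properties.

(a) Given $(\zeta,W^0)$, the processes $Y^1,Y^2$ are independent and identically distributed. Each has the same unconditional law as $Y$.

(b) They are semimartingales of the joint filtration, and
$$d\langle D\rangle=\big(|\phi^1|^2+|\phi^2|^2-2\rho\,\phi^1\cdot\phi^2\big)dt\ge(1-\rho)\,d\langle Y^1\rangle.$$

(c) For each $t$, $E|D_t|^2\to0$ as $\rho\uparrow1$. Indeed, let $Y_t=\sum_dY_{t,d}$ be the Wiener chaos expansion given $\zeta$. Then $E|D_t|^2=2\sum_d(1-\rho^d)E|Y_{t,d}|^2$.

Let $\chi_t$ be the indicator that both $Y^1_t$ and $Y^2_t$ belong to $G^n(t)$. With $\Lambda(x)=(1-|x|)^+$, define
$$\Theta_k=\int E\big[\chi_t\Lambda(D_t/R_k)\big]\,\nu(dt),\qquad k\ge\max(n,2M).$$
By (b), Lemma 4.4 applies with $Z=Y^1$ and gives
$$\Theta_k\le C(1-\rho)^{-1}e^{-c_1k^2}.\tag{4.7}$$
Here and below, $C$ is independent of $k$ and $\rho$. We now remove the dependence on $\rho$ from this estimate.

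*Step 3: From one scale to the next.* For any finite measure $\mu$ carried by $G_k(t)$, the Cauchy–Schwarz inequality gives
$$\iint\operatorname{Re}z_k(t,x-x')\,\mu(dx)\mu(dx')=\frac1{k^2}\sum_j\Big|\int e^{\mathrm i\xi_{k,j}(t)x}\mu(dx)\Big|^2\ge\Big|\int z_k(t,x)\,\mu(dx)\Big|^2\ge c^2\mu(\mathbb R)^2.$$
Apply this to the conditional law of $Y^1_t$ given $(\zeta,W^0)$, restricted to $G^n(t)\cap[y,y+R_k]$. Integrate in $y$, using
$$\frac1{R_k}\int\mathbf 1_{[y,y+R_k]}(x)\,\mathbf 1_{[y,y+R_k]}(x')\,dy=\Lambda\Big(\frac{x-x'}{R_k}\Big).$$
By (a), we obtain
$$c^2\Theta_k\le\int E\big[\chi_t\Lambda(D_t/R_k)\operatorname{Re}z_k(t,D_t)\big]\,\nu(dt).$$
Since $\operatorname{Re}z_k\le1$, it follows that
$$\frac{c^2}2\Theta_k\le\int P\Big(\chi_t=1,\ |D_t|\le R_k,\ \operatorname{Re}z_k(t,D_t)\ge\frac{c^2}2\Big)\,\nu(dt).$$
The part with $|D_t|<R_{k+1}/2$ is at most $2\Theta_{k+1}$. On the remaining part, $D_t\in H_k(t)$, and Lemma 4.4 applies with $Z=D$ and $\Gamma=1$. Therefore
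$$\Theta_k\le\frac4{c^2}\Theta_{k+1}+Ce^{-c_1k^2}.\tag{4.8}$$

*Step 4: Conclusion.* Iterate (4.8) with $\rho$ fixed. By (4.7), the remainder $(4/c^2)^l\Theta_{k+l}$ tends to zero as $l\to\infty$. Hence
$$\Theta_k\le C\sum_{l\ge0}(4/c^2)^le^{-c_1(k+l)^2}\le C'e^{-c_1k^2},$$
where $C'$ is independent of $k$ and $\rho$.

On the other hand, (a) and Jensen's inequality give $E\chi_t\ge P(Y_t\in G^n(t))^2$. By (c) and dominated convergence,
$$\int P(Y_t\in G^n(t))^2\,\nu(dt)\le\liminf_{\rho\uparrow1}\Theta_k\le C'e^{-c_1k^2}.$$
Letting $k\to\infty$ proves (4.6). ∎

## 5 Applications in Quantitative Finance

### 5.1 Quantile Hedging at Every Date

Consider a Black–Scholes market with interest rate $r$, excess return $\mu$ and volatility $\varsigma>0$. If a proportion $\pi_t\in[\pi_-,\pi_+]$ of wealth is held in the stock, where $0<\pi_-<\pi_+$, log-wealth satisfies
$$dX_t=\big(r+\mu\pi_t-\tfrac12\varsigma^2\pi_t^2\big)dt+\varsigma\pi_t\,dW_t.$$
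Assumptions 2.1 and 2.2 hold, however close $\pi_-$ and $\pi_+$ are.

**Proposition 5.1.** *For each $\gamma\in(0,1)$, there is a compact wealth target in $[0,T]\times(0,\infty)$ such that:*

(i) *a weak portfolio meets it with probability at least $(1+\gamma)/2$ at every date;*

(ii) *for any compact set of dates of zero capacity, in particular any finite set, a portfolio adapted to the stock price meets it with probability at least $\gamma$ at each of those dates;*

(iii) *every self-financing portfolio adapted to the stock price misses it almost surely at some date, whatever its initial capital and without any bounds on its positions.*

*Proof.* Apply Theorem 2.2 with $S=[0,T]$ and $\varepsilon=(1-\gamma)/2$, and take the image of $G$ under $(t,x)\mapsto(t,e^x)$. This gives (i), and Theorem 2.1 then gives (ii).

For (iii), let $Z$ be the wealth process and choose $z_0>0$ below all wealth levels in the target. By Tanaka's formula, $\log(Z\vee z_0)$ is a Brownian semimartingale, so Theorem 2.2(ii) applies. ∎

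Thus strong feasibility of (1.1) cannot in general be decided by checking finitely many dates at a time.

### 5.2 Calibration to Option Prices

Call prices for all strikes determine the marginal law of the asset price. By (F4), a model with volatility bounded above and away from zero has the same call prices as a local volatility model, understood as a weak solution. The threshold $1/2$ also governs whether a strong model can reproduce these prices *exactly*. The proof uses Gaussian smoothing of the marginals, a device familiar from the proof of Kellerer's theorem in [15].

**Theorem 5.1.** *Let $0<\underline\sigma<\bar\sigma$.*

(i) *Let $S$ have zero capacity. Suppose that $d\Pi_t=\Pi_t\sigma_t\,dW_t$ and $\Pi_0=1$ on some filtered space, with $\underline\sigma\le\sigma_t\le\bar\sigma$. For each $\varepsilon\in(0,\underline\sigma^2)$, there is a local volatility model with variance in $[\underline\sigma^2-\varepsilon,\bar\sigma^2+\varepsilon]$ that has a strong solution and the same marginal as $\Pi$ at every $t\in S$.*

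(ii) *Let $\dim_H S>1/2$. There is a local volatility model, with volatility in $\{\underline\sigma,\bar\sigma\}$, whose call prices for all strikes and all maturities in $S$ are reproduced by no positive Brownian semimartingale.*

*Proof.* Part (ii) is Theorem 2.2 for the log-price, with $A=\{\underline\sigma,\bar\sigma\}$, $b=-a^2/2$ and $\sigma=a$.

For (i), add $0$ to $S$, and put $X=\log\Pi$ and $w(t)=\varepsilon\operatorname{dist}(t,S)$. Let $N$ be an independent standard normal variable, and define
$$\tilde X_t=X_t+\sqrt{w(t)}\,N-w(t)/2.$$
Then $\tilde X_t=X_t$ on $S$. For $\varphi\in C_c^\infty$, integrating out $N$ and applying Itô's formula gives
$$E\varphi(\tilde X_t)=\varphi(0)+\tfrac12\int_0^tE\big[(\sigma_u^2+w'(u))(\varphi''-\varphi')(\tilde X_u)\big]du.$$
For $t\notin S$, let $n_t$ be the normal density with mean $-w(t)/2$ and variance $w(t)$, and set
$$v(t,x)=w'(t)+\frac{E[\sigma_t^2\,n_t(x-X_t)]}{E[n_t(x-X_t)]}.$$
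Here $w'$ is taken to be zero where it does not exist. On the null set $S$, put $v=\underline\sigma^2$.

The function $v$ has the stated bounds, and the laws of $\tilde X_t$ solve the Fokker–Planck equation for $(-v/2,v)$. By (F6), they are the marginals of (2.1) with these coefficients. Finally, $v$ is locally Lipschitz in $x$, uniformly for $t$ in compact sets disjoint from $S$. Lemma 3.1 shows that the solution is strong. ∎

## 6 Conclusions

For scalar uniformly elliptic diffusions with controlled volatility, the equivalence of strong and weak controls under Borel expectation constraints depends on the size of the set of constrained dates. Under a uniform Slater condition it holds for sets of zero $\tfrac12$-capacity. For every set of dimension greater than $1/2$, including the whole horizon, it fails for suitable quantile constraints. Our results do not decide the case of dimension exactly $1/2$ with positive capacity. The proof of Theorem 2.1 also relies on one-dimensional local time, and its extension to vector-valued states remains open.
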